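# How Far Is LookAhead from Optimal? The Exact Worst-Case Gap for a Time-Varying Holding Cost Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A job's holding cost often rises as it waits. Consider the preemptive two-class M/M/1 queue in which class 1 has a non-decreasing holding cost and class 2 has a constant one. Gurushankar, Li, Harchol-Balter and Scheller-Wolf showed that a policy called LookAhead is the best non-decreasing index policy for this queue. They left open how far it is from the true optimum.

We determine the worst case of this gap exactly. For all stable arrival and service rates, we give a formula for the supremum, over non-decreasing class 1 costs, of the ratio between LookAhead's cost and that of the best non-anticipating policy. The worst case is a very distant deadline, against which it is better to count the class 1 jobs than to watch the oldest one.

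With the service rates and the class 1 load $\rho_1$ fixed, the worst-case ratio grows like $(1-\rho)^{-(1-\theta)}$ as the total load $\rho$ tends to 1, where $\theta=\rho_1\ln(1/\rho_1)/(1-\rho_1)$.

## 1 Introduction

A server shared by urgent and background work must decide when the urgent work can wait no longer. It can watch how long the oldest urgent job has waited. It can also look at the jobs behind that one, since delaying the first job delays them all. This paper measures how much the second kind of information can be worth.

The setting is the *Time-Varying Holding Cost* (TVHC) problem of Van Mieghem [2]. Each job pays a holding cost at a rate that depends on its *age*, the time since it arrived. Gurushankar et al. [1] study a two-class case. They prove that their LookAhead policy is optimal among policies that rank jobs by a non-decreasing function of age within each class. They pose the gap to truly optimal scheduling as an open question, noting that it is hard even to estimate numerically.

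### 1.1 Our problem

Class $i\in\{1,2\}$ has Poisson arrivals of rate $\lambda_i>0$ and $\mathrm{Exp}(\mu_i)$ sizes. Let $\rho_i=\lambda_i/\mu_i$, and assume $\rho=\rho_1+\rho_2<1$. A class 1 job of age $t$ pays at rate $c_1(t)$, and a class 2 job pays at rate $c_2>0$. We abbreviate
$$\lambda=\lambda_1,\quad \mu=\mu_1,\quad r=\rho_1,\quad \eta=\mu-\lambda,\quad h=c_2\mu_2/\mu_1,\quad X\sim\mathrm{Exp}(\eta).$$
Throughout, $c_1$ is non-negative and non-decreasing, with $\mathbb E[c_1(X)]<\infty$.

A *policy* may preempt, idle, randomize and use the whole past. It does not know job sizes or future arrivals. Its cost is the lower limit of the expected time-average holding cost, starting from an empty system. Let OPT be the infimum of this cost over all policies.

The work-conserving policy $\mathrm{Overtake}(\alpha)$ serves each class first-come-first-served (FCFS). It prefers class 1 exactly when the oldest class 1 job has age at least $\alpha$. LookAhead is $\mathrm{Overtake}(\alpha^*)$, where
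$$\alpha^*=\inf\{t\ge0:\ \mathbb E[c_1(t+X)]\ge h\}.$$
We write LA for its cost. Our problem is to find how large $\mathrm{LA}-\mathrm{OPT}$ and $\mathrm{LA}/\mathrm{OPT}$ can be.

### 1.2 Towards measuring the gap

Suppose class 1 jobs pay only after a very distant deadline. If $k$ of them are present, the risk of a future miss turns out to be proportional to $r^{-k}$, whatever their ages. LookAhead does not see $k$. Behind a job of age $\alpha$ there are $\mathrm{Poisson}(\lambda\alpha)$ others, and
$$\mathbb E\big[r^{-\mathrm{Poisson}(\lambda\alpha)}\big]=e^{\eta\alpha}=r^{-\lambda\alpha/\theta},\qquad \theta:=\frac{\rho_1\ln(1/\rho_1)}{1-\rho_1}\in(0,1).$$
So LookAhead interrupts class 2 when about $\lambda\alpha$ class 1 jobs are waiting. A scheduler that counts can wait for about $\lambda\alpha/\theta$. We prove that no cost function lets any policy gain more than this.

To account for rounding, define for $\alpha\in[0,\infty)$
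$$z=e^{-\eta\alpha},\qquad n=\lceil\lambda\alpha/\theta\rceil,\qquad \nu=n-\frac{z\,r^{1-n}-r}{1-r}.$$
Then $r^n\le z<r^{n-1}$ and $n-1<\nu\le n$.

Let P-Prio(2;1) be preemptive priority to class 2, with FCFS within classes. Under this policy, let $L$ be the stationary class 1 response time and $N$ the stationary number of class 1 jobs. Their laws are given in Section 5. Set
$$G(\alpha)=\lambda\,\mathbb E(L-\alpha)^+,\qquad F(\alpha)=\mathbb E(N-\nu)^+,\qquad b=\frac{\mu_1}{\mu_2}\cdot\frac{\rho_2}{1-\rho_2}.$$

**Theorem 1.1 (Worst-case gap).** *Fix $c_2$ and any rates with $\rho<1$.*

*(a) Let $\alpha\in(0,\infty)$. Over all $c_1$ with $\alpha^*=\alpha$,*
$$\sup\,(\mathrm{LA}-\mathrm{OPT})=h\big(G(\alpha)-F(\alpha)\big),\qquad \sup\frac{\mathrm{LA}}{\mathrm{OPT}}=\frac{b+G(\alpha)}{b+F(\alpha)}.$$
*Both suprema are approached by the deadline costs $c_1(t)=he^{\eta(d-\alpha)}\mathbf 1\{t>d\}$ as $d\to\infty$.*

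*(b) If $\alpha^*\in\{0,\infty\}$, then $\mathrm{LA}=\mathrm{OPT}$.*

The worst-case ratio over all $c_1$ is therefore
$$\Gamma=\sup_{\alpha>0}\frac{b+G(\alpha)}{b+F(\alpha)}.$$
Its size is governed by the factor $R$ by which class 1 increases the mean work in the system:
$$R=1+\frac{\mathbb E N}{b}=\frac{1-\rho_2}{1-\rho}\Big(1+\frac{\rho_1\mu_2}{\rho_2\mu_1}\Big).$$

**Theorem 1.2 (Size of the gap).**

*(a) For all rates with $\rho<1$, we have $\Gamma\le\frac{1-\rho_2}{\rho_1}R^{1-\theta}$.*

*(b) If $\lambda_1,\mu_1,\mu_2$ are fixed and $\rho\uparrow1$, then*
$$\Gamma\sim\theta^\theta(1-\theta)^{1-\theta}R^{1-\theta}=\Theta\big((1-\rho)^{-(1-\theta)}\big).$$

*(c) If $\rho_1,\rho_2$ are fixed and $\mu_2/\mu_1\to\infty$, then $\Gamma=\Theta\big((\mu_2/\mu_1)^{1-\theta'}\big)$, where*
$$\theta'=\frac{\theta\,(1-\rho)}{\rho_1\ln\big((1-\rho_2)/\rho_1\big)}<1.$$

Our contributions are the following.

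1. We prove a lower bound on the cost of every policy, and we construct examples that approach it.
2. We identify the worst cost function. The key step is that, once the overtake age is fixed, moving a deadline further away can only increase what a scheduler gains over LookAhead.
3. We find the exact growth exponents of the gap, in heavy traffic and at fixed load.

These are worst-case results. For one given $c_1$ with $0<\alpha^*<\infty$, they give only an upper bound on the gap.

## 2 Related Work

We discuss policies for TVHC, then comparisons of ages with queue lengths, and finally the tools we borrow.

### 2.1 Scheduling with time-varying holding costs

Van Mieghem [2] proved that the generalized $c\mu$ rule is optimal in a diffusion limit. Li et al. [3] derived a Whittle index that looks $\mathrm{Exp}(\mu_i-\lambda_i)$ time ahead. Gurushankar et al. [1] proved that this index is the best non-decreasing one in our model, so Theorem 1.1 gives the price of restricting to that class. We know of no published bound on this price. From [1] our proofs use only the response time tail of Overtake.

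### 2.2 Ages versus queue lengths

Under diffusion scaling, ages and queue lengths are interchangeable [2, 4]. Theorem 1.2(b) does not conflict with this, because its worst-case costs are far steeper than that scaling allows. Chipalkatti, Kurose and Towsley [5] compared a laxity threshold with a threshold on the length of the background queue. Buzacott and Shanthikumar [6] studied the related choice between safety time and safety stock in production.

### 2.3 Tools

Charging class 1's delay to the moments when it is not served follows the idea of Fuhrmann and Cooper [7]. Slicing a monotone control problem into stopping problems is classical [8]. So is describing a schedule by one clock per class [9]. The tail of the low-priority waiting time is studied in [10].

## 3 A Shorter Proof: Examples That Approach the Gap

This section shows that the gap can be as large as Theorem 1.1 states. We reduce to deadline costs, compute the cost of LookAhead, and then analyze a policy that counts jobs.

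### 3.1 Reducing to deadlines

Let $a_1<a_2<\cdots$ be the class 1 arrival times, and $A(t)$ their count. Let $B_i(t)$ be the service given to class $i$ by time $t$. Sizes are exponential and unknown, so we may generate the class $i$ departures as $M_i(B_i(t))$, where $M_i$ is a Poisson process of rate $\mu_i$. Let $\sigma_1<\sigma_2<\cdots$ be the points of $M_1$.

Let $\mathcal F(t,y)$ be generated by the class 1 arrivals up to time $t$, the process $M_1$ on $[0,y]$, all class 2 randomness, and the policy's random seed. Non-anticipation makes $B_1(t)$ a stopping time of $y\mapsto\mathcal F(t,y)$, and likewise for class 2. Hence the mean number of class $i$ jobs at time $t$ is $\lambda_it-\mu_i\mathbb E B_i(t)$.

Given $B_1$, FCFS leaves the youngest class 1 jobs in the system, which minimizes the cost at every instant. So we assume FCFS within class 1.

We mark quantities under P-Prio(2;1) with a circle. On every sample path, $B_2\le B_2^\circ$ and $B_1+B_2\le B_1^\circ+B_2^\circ$. For a policy $\pi$, put
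$$B=\max(B_1,B_1^\circ).$$
Then $B_2^\circ-B_2\ge B-B_1^\circ$.

Let $N^\circ(t)$ be the number of class 1 jobs under P-Prio(2;1). Under the class 1 schedule $B$, let $N^\pi(t)$ be the number of class 1 jobs and $N^\pi_d(t)$ the number older than $d$. Since $B\ge B_1$, the expected cost rate of $\pi$ at time $t$ is at least
$$c_2\,\mathbb E N_2^\circ(t)+\mathbb E\Big[h\big(N^\circ(t)-N^\pi(t)\big)+\sum_{\text{class 1 jobs present under }B}c_1(\text{age})\Big].\tag{1}$$
Here $N_2^\circ$ counts class 2 jobs, and the first term tends to $hb$.

Call a policy *regular* if it is work-conserving and its decisions depend only on the current busy period. For a regular policy, $B=B_1$, (1) is exact, and time averages converge to stationary means.

**Definition 3.1.** Given $\alpha$, let $K_d=e^{\eta(d-\alpha)^+}$ and
$$J_d(\pi)=\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E\big[N^\circ(s)-N^\pi(s)+K_dN^\pi_d(s)\big]\,ds.$$

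**Lemma 3.2.** *Suppose $\mathbb E[c_1(\alpha+X)]=h$. There is a measure $\chi$ on $[0,\infty)$ of mass $h$ such that every policy satisfies*
$$\mathrm{Cost}(\pi)\ge hb+\int J_d(\pi)\,d\chi(d),$$
*with equality for regular policies.*

*Proof.* After changing $c_1$ at countably many points, we have $c_1(t)=\int\mathbf 1\{t>d\}\,dc_1(d)$. Let $d\chi=dc_1/K_d$. Since $1/K_d=\mathbb P[\alpha+X>d]$, the mass of $\chi$ is $\mathbb E[c_1(\alpha+X)]=h$. The bracket in (1) thus equals $\int(N^\circ-N^\pi+K_dN_d^\pi)\,d\chi(d)$, and its integrand is non-negative. Apply Fatou's lemma in general, and Tonelli's theorem to the stationary means of a regular policy. ∎

**Lemma 3.3.** $J_d(\mathrm{Overtake}(\alpha))=G(\min(d,\alpha))$.

*Proof.* Let $T$ be the class 1 response time, and let $p=\mathbb P[L>\alpha]$. By [1, Lemma 3.3], $\mathbb P[T>t]$ equals $\mathbb P[L>t]$ for $t\le\alpha$, and equals $pe^{-\eta(t-\alpha)}$ for $t>\alpha$. By Little's law, $N^\circ-N^\pi$ has mean $G(\alpha)-\lambda p/\eta$.

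The mean of $K_dN_d^\pi$ is $K_d\lambda\mathbb E(T-d)^+$. This equals $\lambda p/\eta$ if $d\ge\alpha$, and $G(d)-G(\alpha)+\lambda p/\eta$ if $d<\alpha$. ∎

### 3.2 Characterizing the risk of a distant deadline

We next describe what would happen if class 1 were served without interruption.

**Definition 3.4 (Free run).** A *free run* has arrival times $e_1\le e_2\le\cdots$, counted by $\hat A$. Those with $e_i\le0$ are the initial jobs. After time 0, arrivals form a Poisson process of rate $\lambda$. An independent Poisson process $M$ of rate $\mu$ has points $v_1<v_2<\cdots$. Both are Poisson relative to a filtration $(\mathcal G_v)$ in which the initial jobs are known at time 0.

Job $i$ completes at time $v_i$, even if it has not yet arrived. We write
$$T_i=v_i-e_i,\qquad Q_v=\hat A(v)-M(v),\qquad Y_v=v-e_{M(v)+1}.$$

Thus $Q$ is an integer-valued random walk, and $Y$ is the age of the next job to complete. For $d\ge0$, we have $Y_v>d$ exactly when $\hat A((v-d)-)>M(v)$. Compensating $M$ gives, for any stopping time $\tau$,
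$$\mathbb E\,\#\{i:v_i>\tau,\ T_i>d\}=\mu\,\mathbb E\int_\tau^\infty\mathbf 1\{Y_v>d\}\,dv.\tag{2}$$

**Lemma 3.5.** *For a finite stopping time $\tau$, let $H_d=\mathbb E[\#\{i:v_i>\tau,\ T_i>d\}\mid\mathcal G_\tau]$. Then*
$$\lim_{d\to\infty}e^{\eta d}H_d=\frac{r^{1-Q_\tau}}{(1-r)^2},$$
*uniformly over histories on which $|Q_\tau|$ and $Y_\tau^+$ are bounded.*

*Proof.* Shift time so that $\tau=0$, and count completions from there. Split the integral in (2) at $v=d$.

For $v<d$, the event $Y_v>d$ requires $v>d-Y_0^+$ and $M(v)<Q_0$. This part is at most a polynomial in $d$ times $e^{-\mu d}$, which is $o(e^{-\eta d})$.

The part $v\ge d$ equals $\mathbb E\,g(Q_0-M(d))$. Here $g(k)$ is $\mu$ times the expected time spent in $\{1,2,\dots\}$ by a walk that starts at $k$, steps up at rate $\lambda$, and steps down at rate $\mu$.

From $k\le1$, this walk reaches 1 with probability $r^{1-k}$. Each excursion from 1 to 0 has mean length $1/\eta$, and is followed by another with probability $r$. So $g(k)=r^{1-k}/(1-r)^2$ for $k\le1$. Finally, $\mathbb E\,r^{M(d)}=e^{-\eta d}$ and $\mathbb P[M(d)<Q_0]=o(e^{-\eta d})$. ∎

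Free runs arise in the queue as follows. For a class 1 schedule $B$, let $U(t)=t-B(t)$. Let $D_k$ be the departure time of job $k$, and put $u_k=U(D_k)=D_k-\sigma_k$. Then
$$(D_k-a_k-d)^+=\int_{-\infty}^{u_k}\mathbf 1\{\sigma_k+u-a_k>d\}\,du.\tag{3}$$

Let $j$ be the first job that has not departed by time $s$. The free run *launched at $s$* has
$$e_i=a_{j+i-1}-s,\qquad v_i=\sigma_{j+i-1}-B(s),\qquad \mathcal G_v=\mathcal F(s+v,B(s)+v).$$
In this run, job $k$ has response time $\sigma_k+U(s)-a_k$.

Both halves of our proof use the function
$$\varphi(k)=(k-n)^++\frac{z\,r^{1-\min(k,n)}}{1-r}.$$

**Lemma 3.6.** *Let $N'$ be the stationary number of class 1 jobs under a regular policy. Then*
$$\frac1{1-r}\,\mathbb E[\varphi(N');\ \text{class 1 not in service}]=\mathbb E(N'-\nu)^+.$$

*Proof.* Level crossing gives $\mathbb P[N'=k+1,\text{ class 1 in service}]=r\,\mathbb P[N'=k]$. So the expectation on the left equals $\mathbb E[\varphi(N')-r\varphi(N'+1)]$. The expression $\varphi(k)-r\varphi(k+1)$ is $0$ for $k<n$, and is $(1-r)(k-\nu)$ for $k\ge n$. ∎

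### 3.3 Policy class: Count

Fix $\alpha\in(0,\infty)$. The work-conserving policy $\mathrm{Count}(\beta)$ prefers class 1 exactly when more than $n$ class 1 jobs are present, or one of them has age at least $\beta$. The age cap $\beta$ protects a job behind which few others arrive.

**Proposition 3.7.** $\displaystyle\limsup_{\beta\to\infty}\ \limsup_{d\to\infty}J_d(\mathrm{Count}(\beta))\le F(\alpha)$.

*Proof.* In (3), substitute $u=U(s)$ for $u\ge0$, and sum over jobs. This gives
$$\sum_{k:D_k\le t}(D_k-a_k-d)^+\le\sum_k(\sigma_k-a_k)^++\int_0^t\#\{i:T_i>d\text{ in the run launched at }s\}\,dU(s).$$
The first sum on the right has finite mean, because $\sigma_k-a_k$ is a random walk with negative drift and exponential moments. Take expectations, divide by $t$, and let $t\to\infty$. The stationary mean of $N_d^\pi$ is then at most $\mathbb E[H_d;\text{ class 1 not in service}]$, with $H_d$ computed at the launch time.

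When class 1 is not in service, its number of jobs $N'$ is at most $n$, and all their ages are below $\beta$. By Lemma 3.5, $K_dH_d\to\varphi(N')/(1-r)$ uniformly on this event. Lemma 3.6 now gives
$$\limsup_{d\to\infty}J_d\le\mathbb EN-\mathbb EN'+\mathbb E(N'-\nu)^+=\mathbb EN-\mathbb E\min(N',\nu).\tag{4}$$

We claim that $\min(N^\pi(t),n)=\min(N^\circ(t),n)$ whenever the current busy period has lasted less than $\beta$. Since $N^\pi\le N^\circ$, we need only treat the case $N^\pi(t)<n$.

Let $t_0$ be the supremum of the times up to $t$ at which Count has no class 2 work. At $t_0$ the two systems have given the same service to each class. During $(t_0,t]$, class 1 is served only while $N^\pi>n$, and after such service $N^\pi$ stays at least $n$. So class 1 was not served in $(t_0,t]$. Hence $B_1(t)=B_1^\circ(t_0)\le B_1^\circ(t)$, and the claim follows.

The stationary probability that the busy period has lasted at least $\beta$ tends to 0 as $\beta\to\infty$. As $\nu\le n$, the right side of (4) tends to $\mathbb EN-\mathbb E\min(N,\nu)=F(\alpha)$. ∎

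**Corollary 3.8.** *For $c_1(t)=he^{\eta(d-\alpha)}\mathbf 1\{t>d\}$ with $d\ge\alpha$, we have $\alpha^*=\alpha$ and $\mathrm{LA}=h(b+G(\alpha))$. Moreover, $\limsup_{d\to\infty}\mathrm{OPT}\le h(b+F(\alpha))$.*

*Proof.* For $t\le d$, we have $\mathbb E[c_1(t+X)]=he^{\eta(t-\alpha)}$, so $\alpha^*=\alpha$. The measure $\chi$ is a point mass at $d$. Apply Lemmas 3.2 and 3.3 and Proposition 3.7. ∎

The discontinuity of these costs is not essential. Take $c_1(t)=h(1-\zeta/\eta)e^{\zeta(t-\alpha)}$ with $\zeta\uparrow\eta$. Again $\alpha^*=\alpha$, and $\chi([0,d_0])\le c_1(d_0)\to0$ for each fixed $d_0$. So these smooth convex costs give the same limits.

## 4 A Longer Proof: No Policy Gains More

The goal of this section is the matching lower bound.

**Theorem 4.1.** *Let $0\le\alpha\le d<\infty$. Every policy $\pi$ satisfies $J_d(\pi)\ge F(\alpha)$.*

We turn the schedule into a family of stopping problems, and then bound each of them through two claims.

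### 4.1 Translating to optimal stopping

For a stopping time $\tau$ of a free run, define the *loss*
$$\ell_d(\tau)=M(\tau)+K_d\,\#\{i:v_i>\tau,\ T_i>d\}.$$
Call a free run *Poisson-started* if $e_1$ is bounded below, the gaps $I_i=e_{i+1}-e_i$ are i.i.d. $\mathrm{Exp}(\lambda)$, and $e_1$, the gaps and $M$ are independent. In such a run, $T_i$ is a random walk with negative drift and exponential moments. Hence $\sum_i\mathbb E\,T_i^+$ and $\mathbb E\int_0^\infty\mathbf 1\{Y_v>0\}\,dv$ are finite.

Let $\mathcal E_s$ be the event that P-Prio(2;1) is not serving class 1 at time $s$.

**Lemma 4.2.** *Given $\mathcal E_s$, the free run launched at $s$ from the P-Prio(2;1) system is Poisson-started, with $Q_0=N^\circ(s)$. For each policy $\pi$, these runs have stopping times $\tau_s$ such that*
$$J_d(\pi)\ge\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E[\ell_d(\tau_s);\mathcal E_s]\,ds.$$

*Proof.* Let $j$ be the first class 1 job that has not departed by time $s$ under P-Prio(2;1). The event $\mathcal E_s\cap\{j=k\}$ does not depend on the gaps after $a_k$. The increments of $M_1$ after $B_1^\circ(s)$ are independent of $\mathcal F(\infty,B_1^\circ(s))$. Also $e_1\ge-s$. This proves the first statement.

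Let $U$, $D_k$, $u_k$ refer to $B=\max(B_1,B_1^\circ)$, so that $U\le U^\circ$ and $u_k\le u_k^\circ$. Define
$$\tau_s=\sup\{v\ge0:\ U(s+v)\le U^\circ(s)\}.$$
We have $\{\tau_s<v\}=\{B(s+v)<B_1^\circ(s)+v\}$. This event lies in $\mathcal G_v=\mathcal F(s+v,B_1^\circ(s)+v)$. So $\tau_s$ is a stopping time of the right-continuous version of $(\mathcal G_v)$.

Work on $\mathcal E_s$, and write $u=U^\circ(s)$. Job $k$ belongs to the run exactly when $u<u_k^\circ$. Its completion time in the run is then $\sigma_k+u-s$. This exceeds $\tau_s$ exactly when $B(\sigma_k+u)<\sigma_k$, that is, when $u<u_k$. Therefore $\ell_d(\tau_s)=\sum_kf_k(u)$, where
$$f_k(u)=\mathbf 1\{u_k\le u<u_k^\circ\}+K_d\,\mathbf 1\{u<u_k,\ \sigma_k+u-a_k>d\}.$$
By (3), $\int_{\mathbb R}f_k=(D_k^\circ-D_k)+K_d(D_k-a_k-d)^+$.

Let $t'$ be the first time at or after $t$ at which the P-Prio(2;1) system is empty. Then $B(t')=B_1^\circ(t')=\sigma_{A(t')}$, and $u_k\ge U^\circ(t')$ for all $k>A(t')$. Since $dU^\circ(s)=\mathbf 1_{\mathcal E_s}ds$, we get
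$$\int_0^t\ell_d(\tau_s)\mathbf 1_{\mathcal E_s}\,ds\le\int_0^{t'}\big(N^\circ-N^\pi+K_dN_d^\pi\big)\,ds+K_d\sum_{k>A(t')}\big(\sigma_k+U^\circ(t')-a_k\big)^+.$$

The last sum is a copy of $\sum_k(\sigma_k-a_k)^+$, so it has a fixed finite mean. The integral over $[t,t']$ is at most $(K_d+1)\int_t^{t'}N^\circ ds$. Its mean is bounded in $t$, because busy periods have exponential moments. Take expectations and divide by $t$. ∎

### 4.2 Two claims

Fix a Poisson-started free run and $d\ge\alpha$.

**Claim 1.** For every stopping time $\tau$ and every $\varepsilon>0$, there is a stopping time $\tau^*$ with finite mean such that $\mathbb E\ell_{d'}(\tau^*)\le\mathbb E\ell_d(\tau)+\varepsilon$ for all $d'\ge d$.

**Claim 2.** Every stopping time $\tau$ with finite mean satisfies
$$\liminf_{d'\to\infty}\mathbb E\ell_{d'}(\tau)\ge\frac{\mathbb E\varphi(Q_0)}{1-r}.$$

Together, the claims give $\mathbb E\ell_d(\tau)\ge\mathbb E\varphi(Q_0)/(1-r)$ for every $\tau$. Lemmas 4.2 and 3.6 then yield
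$$J_d(\pi)\ge\frac1{1-r}\,\mathbb E[\varphi(N);\text{ class 1 not in service}]=F(\alpha),$$
which is Theorem 4.1. It remains to verify the claims.

### 4.3 Verifying Claim 1

The idea is that a sensible rule stops early only when the arrivals behind the oldest job are sparse. The jobs that it allows to become late then tend to have few others behind them, so their lateness has a light tail.

Call a stopping time *monotone* if it is a function of $(e_i)$ and $M$ that cannot decrease when arrival times are moved earlier.

**Lemma 4.3.** *For every $\tau$ and $\varepsilon>0$, there is a monotone stopping time $\tau^*$ with finite mean such that $Y_{\tau^*}\le d$ and $\mathbb E\ell_d(\tau^*)\le\mathbb E\ell_d(\tau)+\varepsilon$.*

*Proof.* By (2),
$$\mathbb E\ell_d(\tau)=\mu\,\mathbb E\Big[\tau+K_d\int_\tau^\infty\mathbf 1\{Y_v>d\}\,dv\Big].$$
So minimizing the loss means maximizing a reward, earned at rate $K_d\mathbf 1\{Y_v>d\}-1$ until we stop.

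Round $\tau$ up to the next multiple of $\delta$, and cap it at $\bar k\delta$. This adds at most $\mu\delta+\mu K_d\,\mathbb E\int_{\bar k\delta}^\infty\mathbf 1\{Y_v>d\}\,dv$ to the expected loss. Choose $\delta$ and $\bar k$ to make this at most $\varepsilon$.

On this finite grid, backward induction gives an optimal rule. Put $C_{\bar k}=0$ and
$$C_k=\mathbb E\Big[\int_{k\delta}^{(k+1)\delta}\big(K_d\mathbf 1\{Y_v>d\}-1\big)\,dv+C_{k+1}^+\ \Big|\ \mathcal G_{k\delta}\Big].$$
The optimal rule $\hat\tau$ stops at the first $k\delta$ with $C_k\le0$.

By integrating over the future Poisson increments, we may take $C_k$ to be a function of $M(k\delta)$ and of $\hat A$ on $(-\infty,k\delta]$. Suppose two arrival counts are ordered pointwise up to time $k\delta$. Appending the same increments keeps them ordered for all time. Also, $\mathbf 1\{Y_v>d\}$ is non-decreasing in $\hat A$. By induction, each $C_k$ is non-decreasing in $\hat A$. Hence $\hat\tau$ is monotone.

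Finally, let $\tau^*=\inf\{v\ge\hat\tau:Y_v\le d\}$. It is monotone because $\hat\tau$ and $Y$ are. It has finite mean, and $Y_{\tau^*}\le d$. The reward rate between $\hat\tau$ and $\tau^*$ is $K_d-1\ge0$, so the expected loss does not increase. ∎

**Lemma 4.4.** *Let $\tau$ be a finite monotone stopping time with $Y_\tau\le d$, and put $m(y)=\mathbb E\,\#\{i:v_i>\tau,\ T_i>y\}$. Then $e^{\eta y}m(y)$ is non-increasing on $[d,\infty)$.*

*Proof.* For $y>d$, let $\mathrm{up}(y)$ be the expected number of upcrossings of level $y$ by $Y$ after time $\tau$. The process $Y$ rises at unit speed and jumps only downward. So (2) gives
$$m(y)=\mu\int_y^\infty\mathrm{up}(y')\,dy',\qquad y\ge d.\tag{5}$$

Since $Y_\tau\le d$ and $Y_v\to-\infty$, there are as many downcrossings of $y$ after $\tau$ as upcrossings. At time $v_i$, the process jumps from $T_i$ to $T_i-I_i$. Therefore
$$\mathrm{up}(y)=m(y)-\sum_i\mathbb P[v_i>\tau,\ T_i-I_i>y].$$

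Fix $i$, and condition on $e_1$, on $M$, and on all gaps except $I_i$. This fixes $T_i$. Increasing $I_i$ delays all arrivals after job $i$. By monotonicity, $\mathbf 1\{v_i>\tau\}$ is non-decreasing in $I_i$, whereas $\mathbf 1\{T_i-I_i>y\}$ is non-increasing. Chebyshev's association inequality gives
$$\mathbb P[v_i>\tau,\ T_i-I_i>y]\le\mathbb P[v_i>\tau,\ T_i-I>y],$$
where $I\sim\mathrm{Exp}(\lambda)$ is independent of everything else. Writing $\bar m(y)=\mathbb E\,m(y+I)$ and summing over $i$, we obtain
$$\mathrm{up}(y)\ge m(y)-\bar m(y).\tag{6}$$

The function $m$ is integrable, since $\sum_i\mathbb E\,T_i^+<\infty$. Integrating (6) and using (5),
$$\frac{m(y)}\mu\ge\int_y^\infty(m-\bar m)=\int_0^\infty e^{-\lambda t}m(y+t)\,dt=\frac{\bar m(y)}\lambda.$$
Thus $\bar m\le rm$. Substituting this into (6) gives $-m'=\mu\cdot\mathrm{up}\ge\mu(1-r)m=\eta m$ almost everywhere. By (5), $m$ is absolutely continuous, and the lemma follows. ∎

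Apply Lemma 4.4 to the rule $\tau^*$ of Lemma 4.3. For $d'\ge d\ge\alpha$, it gives $K_{d'}m(d')\le K_dm(d)$. Hence $\mathbb E\ell_{d'}(\tau^*)\le\mathbb E\ell_d(\tau^*)$, which proves Claim 1.

### 4.4 Verifying Claim 2

Wald's identity gives $\mathbb EM(\tau)=\mu\mathbb E\tau=\mathbb E[Q_0-Q_\tau]/(1-r)$. By Lemma 3.5 and Fatou's lemma,
$$\liminf_{d'\to\infty}\mathbb E\ell_{d'}(\tau)\ge\frac{\mathbb E[Q_0+\psi(Q_\tau)]}{1-r},\qquad\text{where }\psi(k)=\frac{z\,r^{1-k}}{1-r}-k.$$

The increment $\psi(k+1)-\psi(k)=zr^{-k}-1$ is negative for $k<n$ and non-negative for $k\ge n$. So $\psi\ge\hat\psi$, where $\hat\psi(k)=\psi(\min(k,n))$.

The function $\hat\psi$ has bounded increments. Its drift under $Q$ at a state $k<n$ is
$$\lambda(zr^{-k}-1)-\mu(zr^{1-k}-1)=\eta>0.$$
The drift is $\mu(\psi(n-1)-\psi(n))>0$ at $k=n$, and is zero at $k>n$. Optional stopping therefore gives $\mathbb E\psi(Q_\tau)\ge\mathbb E\hat\psi(Q_\tau)\ge\mathbb E\hat\psi(Q_0)$. Since $k+\hat\psi(k)=\varphi(k)$, Claim 2 follows. ∎

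### 4.5 Proof of Theorem 1.1

Suppose first that $\alpha=\alpha^*<\infty$ and $\mathbb E[c_1(\alpha+X)]=h$. By continuity, this equation holds whenever $0<\alpha^*<\infty$. Theorem 4.1 and Lemma 3.3 show that $F(\alpha)\le G(\alpha)$.

The class 1 jobs present under $B$ are also present under P-Prio(2;1). Hence
$$N^\circ-N^\pi+N_d^\pi\ge N_d^\circ$$
on every sample path, and so $J_d(\pi)\ge G(d)$ for $d<\alpha$. Combining this with Theorem 4.1 and Lemmas 3.2 and 3.3, we get
$$\mathrm{OPT}\ge hb+\int_{[0,\alpha)}G\,d\chi+F(\alpha)\,\chi([\alpha,\infty)),$$
$$\mathrm{LA}=hb+\int_{[0,\alpha)}G\,d\chi+G(\alpha)\,\chi([\alpha,\infty)).$$

Thus $\mathrm{LA}-\mathrm{OPT}\le h(G(\alpha)-F(\alpha))$. Since $G(d)\ge G(\alpha)\ge F(\alpha)$ for $d<\alpha$, we also have $\mathrm{OPT}\ge h(b+F(\alpha))$. These two inequalities give both upper bounds in part (a). Corollary 3.8 shows that the bounds are approached.

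Now let $\alpha^*=0$, so that LookAhead gives strict priority to class 1. Put $p=h/\mathbb E[c_1(X)]\le1$. Since $G(0)=F(0)=\mathbb EN$, the argument above shows that this policy is optimal for the costs $(pc_1,c_2)$. It also minimizes the remaining class 1 cost $(1-p)c_1$ on every sample path. So it is optimal for $(c_1,c_2)$.

Finally, let $\alpha^*=\infty$. Then $c_1\le h$, so the bracket in (1) is at least the class 1 cost rate under P-Prio(2;1). That policy is LookAhead, which is therefore optimal. ∎

## 5 Evaluating the Gap

We first give the laws of $L$ and $N$, and then prove Theorem 1.2.

### 5.1 The low-priority response time

Let $\widetilde{\mathrm{BP}}$ be the Laplace transform of a busy period of class 2 alone. Let $V$ be the stationary total work, and let $S_1\sim\mathrm{Exp}(\mu)$ be independent of $V$. The time $L$ is a class 2 busy period started by work $V+S_1$. Hence $\mathbb Ee^{-sL}=\mathbb Ee^{-\phi(V+S_1)}$, where $\phi=s+\lambda_2(1-\widetilde{\mathrm{BP}}(s))$.

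Use the Pollaczek–Khinchine formula together with the identities $\widetilde{\mathrm{BP}}(s)=\mu_2/(\mu_2+\phi)$ and $s/\phi=1-\rho_2\widetilde{\mathrm{BP}}(s)$. The result is
$$\mathbb Ee^{-sL}=\frac{Z(0)}{Z(s)},\qquad Z(s)=\mu(1-\rho)+s+\mu\rho_2\big(1-\widetilde{\mathrm{BP}}(s)\big).$$
By the distributional form of Little's law [11], $N$ is distributed as $\mathrm{Poisson}(\lambda L)$.

An M/M/1 busy period is a mixture of exponentials whose rates are at least $x_0=(\sqrt{\mu_2}-\sqrt{\lambda_2})^2$ [12]. So $1-\widetilde{\mathrm{BP}}(s)=\int\frac{s}{s+x}\,\omega_2(dx)$ for a probability measure $\omega_2$ on $[x_0,\infty)$. This makes $Z$ a complete Bernstein function.

The reciprocal of a nonzero complete Bernstein function is a Stieltjes function [13, Theorem 7.3]. As $Z(0)>0$ and $Z(\infty)=\infty$, there is a probability measure $\omega$ on $(0,\infty)$ such that
$$\mathbb P[L>t]=\int e^{-xt}\,\omega(dx),\qquad q_k:=\mathbb P[N\ge k]=\int\Big(\frac\lambda{\lambda+x}\Big)^k\omega(dx).\tag{7}$$

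### 5.2 Proof of Theorem 1.2

**Part (a).** By (7) and Chebyshev's association inequality, $q_{k+1}\ge q_1q_k$. Also,
$$q_1=1-\frac{Z(0)}{Z(\lambda)}\ge\frac{\lambda}{\lambda+Z(0)}=\frac{\rho_1}{1-\rho_2}.$$
Using $\nu\le\lambda\alpha/\theta+1$ and then Jensen's inequality,
$$F(\alpha)\ge q_1\,\mathbb E(N-\lambda\alpha/\theta)^+\ge q_1\,G(\alpha/\theta).$$
By (7), the function $b+G$ is log-convex, so $b+G(\alpha)\le(b+G(0))^{1-\theta}(b+G(\alpha/\theta))^\theta$. Therefore
$$\frac{b+G(\alpha)}{b+F(\alpha)}\le\frac1{q_1}\Big(\frac{b+G(0)}{b+G(\alpha/\theta)}\Big)^{1-\theta}\le\frac{R^{1-\theta}}{q_1}.$$

**Parts (b) and (c).** Rescale time so that $\mu=1$. In (b), $Z(0)=O(1/R)$ and $x_0$ stays bounded away from zero. In (c), $Z(0)$ is fixed and $x_0=\Theta(R)$. On $[-x_0/2,0]$ we have
$$1\le Z'\le1+4/x_0,\qquad|Z''|\le16/x_0^2.$$

So in both regimes $Z$ eventually has a zero $-\gamma$ with $0<\gamma\le Z(0)<x_0/2$. It is the only zero in $(-x_0,\infty)$, where $Z$ is analytic and increasing. By Stieltjes inversion, the only mass of $\omega$ below $x_0$ is an atom at $\gamma$ of size $Z(0)/(\gamma Z'(-\gamma))$. By the mean value theorem and the bound on $Z''$, this size tends to 1.

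Put $\Lambda=\lambda/\gamma$ and $w=\lambda/(\lambda+\gamma)$. By (7), uniformly in $\alpha\ge0$ and in integers $k\ge0$,
$$G(\alpha)\sim\Lambda e^{-\gamma\alpha},\qquad\mathbb E(N-k)^+\sim\Lambda w^k.$$
Both $\nu$ and $\lambda\alpha/\theta$ lie in $(n-1,n]$. Hence $F(\alpha)$ is within a factor $(1+o(1))/w$ of
$$y:=\Lambda w^{\lambda\alpha/\theta}=\Lambda e^{-\gamma\alpha/\vartheta},\qquad\text{where }\vartheta=\theta\,\frac{\gamma/\lambda}{\ln(1+\gamma/\lambda)}.$$
Up to a factor $(1+o(1))/w$, the ratio $\Gamma$ is therefore
$$\sup_{0<y<\Lambda}\frac{b+\Lambda^{1-\vartheta}y^\vartheta}{b+y}.\tag{8}$$

In (b), we have $\gamma=O(1/R)$, so $w\to1$ and $\vartheta=\theta+O(1/R)$.

In (c), we have $\gamma=1-\rho+O(1/R)$, so $w\to\rho_1/(1-\rho_2)$ and $\vartheta=\theta'+O(1/R)$. Here $\theta'<1$, because $x/\ln(1+x)$ is increasing and equals $1/\theta$ at $x=(1-\rho_1)/\rho_1>(1-\rho)/\rho_1$.

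In both regimes, $\Lambda/b\sim R\to\infty$. Dropping $b$ from the numerator changes (8) by at most 1. What remains is maximized at $y=b\vartheta/(1-\vartheta)$, with value
$$\vartheta^\vartheta(1-\vartheta)^{1-\vartheta}(\Lambda/b)^{1-\vartheta}.$$
Since $R^{O(1/R)}\to1$, we may replace $\vartheta$ by its limit. This proves (b) and (c). ∎

### 5.3 Reading the formula

The heavy-traffic exponent depends only on the class 1 load.

| $\rho_1$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $1-\theta$ | 0.744 | 0.538 | 0.307 | 0.137 | 0.052 |

The gap is thus unbounded in heavy traffic even when $\mu_1=\mu_2$. Its exponent is largest when the time-sensitive class is a small part of the load. Since $\theta^\theta(1-\theta)^{1-\theta}\ge1/2$, the bound in Theorem 1.2(a) is tight to within a factor of 2 in heavy traffic.

## 6 Conclusion

For the preemptive two-class M/M/1 queue with one non-decreasing and one constant holding cost, we have found the exact worst-case gap between LookAhead and the best non-anticipating policy. In the worst case, the whole gap comes from replacing an age threshold $\alpha^*$ by a queue-length threshold of about $\lambda_1\alpha^*/\theta$. No use of the other ages or of the history gains more.

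Two questions remain. Our extremal costs are very steep, so restricted families, such as polynomials of fixed degree, may have a much smaller sharp constant. Also, Lemma 4.4 relies on exponential interarrival times and sizes, and we do not know whether distant deadlines remain the worst case without them.
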